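\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\bf The Exact Cost of Casewise Outliers in High-Dimensional Scatter Estimation, With and Without Cellwise Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact asymptotic minimax risk, in likelihood ratio (Stein) loss, for estimating an unrestricted $p\times p$ normal scatter matrix from $n$ cases of which only $m$ are clean. The outliers are arbitrary but independent of the clean cases. If $p^2/n\to\infty$ and $m$ exceeds $\max(n/2,p)$ by a fixed fraction of $n$, the risk is asymptotic to
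\[
\tfrac12\{(m+p)\log(1+p/m)+(m-p)\log(1-p/m)\},
\]
the same as if the outliers were labelled. Among affine equivariant estimators, a single one is fully efficient and asymptotically minimax at all these contamination levels, including levels above Davies' breakdown bound. Both results follow from a construction that makes any scatter estimator robust while multiplying its risk by $1+\eta$, losing a fraction $\eta$ of the clean cases, and adding a dimension-free constant. When $n$ is proportional to $p$ and the eigenvalues are bounded, we also show that, at any fixed level of independent and marginally identifiable cellwise contamination, casewise outliers cost only the rows they occupy. The estimators take exponential time.
\end{abstract}

\section{Introduction}

This paper asks how much accuracy must be given up to protect a high-dimensional scatter estimator against outliers.

Casewise outliers replace whole rows of a data table. Cellwise outliers replace single entries, and can reach almost every row when the dimension $p$ is large \citep{alq}. The two-step procedures of \citet{ago} and \citet{lyz} treat both types by filtering cells and then downweighting cases. Their accuracy is measured by the likelihood ratio test (LRT) distance, or Stein loss,
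\[
D(C,\Sigma)=\tr(C\Sigma^{-1})-\log|C\Sigma^{-1}|-p,
\]
at sample sizes such as $n=10p$. The results of \citet{lyz} point to three difficulties:
\begin{itemize}
\item Gaussian efficiency and casewise robustness appear to conflict as $p$ grows, as \citet{rocke} showed for S-estimators.
\item The available high-breakdown estimators are not usable on flat data, with $n\le 2p$.
\item Procedures that resist cellwise outliers pay a further price under casewise outliers.
\end{itemize}
We show that, in the regimes described below, these difficulties are not inherent in the estimation problem.

Suppose that $p/n\to\gamma\in(0,1)$ and that a fraction $\delta$ of the cases are outliers, independent of the clean cases. We prove that
\begin{equation}\label{eq:head}
\frac1p\,\inf_{C}\ \sup_{\mu,\ \Sigma,\ \text{outliers}}\E\, D(C,\Sigma)\ \longrightarrow\
\begin{cases}
f\big(\gamma/(1-\delta)\big),&\delta<\min(1/2,\,1-\gamma),\\
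\infty,&\delta>\min(1/2,\,1-\gamma),
\end{cases}
\end{equation}
where
\[
f(x)=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}{2x}.
\]
The finite value is the minimax risk of \citet{js} for the clean cases alone. It is attained without knowledge of $\delta$, so efficiency need not be traded for robustness. The range of $\delta$ includes, for example, 30\% of outliers when $n=1.5p$. For the third difficulty, we give conditions under which any estimator designed for cellwise contamination can be made casewise robust with no first-order loss beyond the outlying rows.

The closest earlier work is of three kinds. \citet{my} and \citet{lyz} tune the trade-off between efficiency and robustness by simulation, and \citet{mcm} analyze particular M-estimators with outliers when $p/n$ converges. Error rates under contamination are given by \citet{dkk}, \citet{cgr}, \citet{mz} and \citet{ojn}, and for cellwise contamination by \citet{lp}. These rates hold up to constant or logarithmic factors, so they do not decide questions of efficiency. Newer cellwise robust procedures include those of \citet{rr}, \citet{chr} and \citet{gab}; see the review by \citet{hrr}. To our knowledge, neither the constant nor the threshold in (\ref{eq:head}) was known. That independent outliers can be strictly less harmful than data-dependent ones was shown for mean testing by \citet{chl}.

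Our construction borrows several ideas. Listing fits to subsets and then choosing among them is used by \citet{ash}, and the choice by pairwise comparisons follows \citet{birge}. The overlap of majority subsets is the basis of resilience \citep{scv}. Traces of powers of a covariance matrix are estimated from fewer than $p$ cases by \citet{kv}. We add a new initial estimator for flat data, and a validation statistic precise enough to preserve the leading constant.

Section \ref{sec:init} defines the model and the initial estimator. Section \ref{sec:val} gives the general construction. Section \ref{sec:minimax} derives the minimax risk, and Section \ref{sec:cell} adds cellwise contamination. Section \ref{sec:concl} discusses limitations. Proofs are in the Appendix.

\section{An Initial Estimator for Flat Data}\label{sec:init}

\subsection{The Casewise Model}

The data are $X_1,\dots,X_n\in\mathbb R^p$, with $p\ge2$. For an unknown set $G$ of $m$ indices, the \emph{clean} cases $X_i$, $i\in G$, are independent $N_p(\mu,\Sigma)$, where $\Sigma$ is any positive definite matrix. The other cases are arbitrary fixed points. These points and $G$ may depend on $\mu$, $\Sigma$ and the estimator, but not on the clean cases. By conditioning, our bounds also cover random outliers independent of the clean cases. This includes the Tukey--Huber model given the labels, and the simulation design of \citet{lyz}.

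For a fixed $\alpha\in(0,1/2]$ we assume, until Section \ref{sec:cell}, that
\begin{equation}\label{eq:m}
m\ \ge\ \max(n/2,\,p)+\alpha n .
\end{equation}
Our estimators use $\alpha$ but not $m$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For positive definite $C$ and $C'$, let $\lambda(C,C')$ be the smallest $\lambda$ such that $C\preceq\lambda C'$. For a set $A$ of cases with mean $\bar X_A$, put
\[
S_A=\sum_{i\in A}(X_i-\bar X_A)(X_i-\bar X_A)^t .
\]
Ties are always broken by a fixed ordering of the index sets.

\subsection{The Inflated Subset Estimator}

Let $a=\lceil\max(n/2,p)+\alpha n\rceil$ and $h=\lfloor\alpha n/2\rfloor$. Call a set $A$ of $a$ cases \emph{regular} if $S_{A\setminus H}$ is positive definite for every $H\subset A$ of size $h$. For regular $A$ define
\[
s(A)=\max_{H\subset A,\ |H|=h}\lambda(S_A,S_{A\setminus H})\ \ge 1,
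\qquad C_A=s(A)\,S_A/n .
\]
Thus each subset scatter is inflated by its sensitivity to the deletion of $h$ cases. The point is that \emph{every} $C_A$, contaminated or not, then dominates a fixed multiple of $\Sigma$ with high probability. It is therefore safe to choose a small one. Let
\[
\hat A=\arg\min_{A\text{ regular}}\ \max_{A'\text{ regular}}\lambda(C_A,C_{A'}),
\qquad T_0=\bar X_{\hat A},\qquad C_0=C_{\hat A}.
\]
The pair $(T_0,C_0)$ is affine equivariant.

\begin{proposition}\label{prop:init}
There are $K_0>1$ and $n_0$, depending only on $\alpha$, with the following property. If (\ref{eq:m}) holds and $n\ge n_0$, then $(T_0,C_0)$ is defined almost surely, and $\Lambda=\max\{\lambda(C_0,\Sigma),\lambda(\Sigma,C_0)\}$ satisfies
\[
P(\Lambda>K_0)\le e^{-n},\qquad \E\Lambda^2\le K_0 .
\]
Moreover, $\E\,(T_0-\mu)^t\Sigma^{-1}(T_0-\mu)\le K_0$.
\end{proposition}

\begin{remark}
The replacement breakdown point of an affine equivariant scatter estimator is at most $\lfloor(n-p+1)/2\rfloor/n$ \citep{davies}. Condition (\ref{eq:m}) permits up to about twice as many outliers. There is no contradiction, because Davies' outliers are constructed from the clean cases.
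\end{remark}

\section{Subsampling With Robust Validation}\label{sec:val}

Let $F$ be any scatter estimator, that is, a measurable map from data tables to positive definite matrices. It need not be robust or continuous, and it may be undefined on some tables. Denote by $r_F(k)=r_F(k;\mu,\Sigma)$ its expected LRT distance on $k$ clean cases. We set $r_F(k)=\infty$ unless $F$ is defined almost surely there.

Fix $0<\eta\le\alpha$. Draw a uniformly random validation set $V$ of $v=\lfloor\eta n/2\rfloor$ cases, and let $U$ be its complement.

\subsection{First Step: The Candidates}

The cases in $U$ satisfy (\ref{eq:m}) with $\alpha/2$ in place of $\alpha$. Compute $(T_0,C_0)$ from them, and let $K_0$ be the corresponding constant.

Given a positive definite $C$, write $C_0=BB^t$ and $C=B\diag(c_j)B^t$. Let $[C]$ be the matrix obtained by moving each $c_j$ to the nearest point of $[1/K_0,K_0]$. The list $\mathcal C$ of \emph{candidates} consists of $C_0$ and the matrices $[F((X_i)_{i\in A})]$, for all nonempty $A\subset U$ on which $F$ is defined.

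\subsection{Second Step: Validation}

We have $D(C,\Sigma)=\tr\ell(C^{-1}\Sigma)$, where $\ell(x)=1/x+\log x-1$. The set $V$ may have fewer than $p$ cases, so we cannot invert its covariance matrix. We approximate $\ell$ instead. The function $\ell(x)/(x-1)^2$ extends to a continuous positive function on $(0,\infty)$. By the Weierstrass theorem there is a polynomial $q(x)=\sum_{k=0}^d q_k(x-1)^k$, with $q_0=q_1=0$, such that
\begin{equation}\label{eq:poly}
|q(x)-\ell(x)|\le \frac{\eta}{10}\,\ell(x),\qquad K_0^{-2}\le x\le K_0^2 .
\end{equation}

Let $b=\lfloor\alpha v/(2d)\rfloor$. A \emph{test set} is a set $H\subset V$ of $2bd$ cases. Divide it, in index order, into $d$ blocks of $b$ pairs. Let $\hat\Sigma_l$ be the average of $(X_i-X_{i'})(X_i-X_{i'})^t/2$ over the pairs in block $l$, and define
\begin{equation}\label{eq:L}
L(C;H)=\sum_{k=0}^d q_k\tr\prod_{l=1}^k(C^{-1}\hat\Sigma_l-I).
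\end{equation}
If $H$ is clean, this is unbiased for $\tr q(C^{-1}\Sigma)$.

We do not know which test sets are clean. So we put $w=\lceil(1+\alpha)v/2\rceil$ and compare two candidates by
\[
L^*(C,C')=\min_{J\subset V,\ |J|=w}\ \ \max_{\text{test sets }H\subset J}\{L(C;H)-L(C';H)\}.
\]
The final estimator is
\begin{equation}\label{eq:final}
\hat C_F=\arg\min_{C\in\mathcal C}\ \max_{C'\in\mathcal C}L^*(C,C').
\end{equation}

\begin{theorem}\label{thm:oracle}
There are $K$ and $n_0$, depending only on $\alpha$ and $\eta$, such that the following holds when $n\ge n_0$ and (\ref{eq:m}) is satisfied. For every estimator $F$, every $(\mu,\Sigma)$ and every configuration of outliers,
\[
\E\big\{D(\hat C_F,\Sigma)+(T_0-\mu)^t\Sigma^{-1}(T_0-\mu)\big\}
\ \le\ (1+\eta)\min_{k\le(1-\eta)m}r_F(k;\mu,\Sigma)+K .
\]
If $F$ is affine equivariant, so is $\hat C_F$.
\end{theorem}

The bound holds at each $(\mu,\Sigma)$. Hence the gains of a shrinkage or sparse estimator at favorable matrices are retained. The random choice of $V$ can be removed by averaging the estimates over all $V$, since both losses are convex.

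\section{The Minimax Risk Under Casewise Contamination}\label{sec:minimax}

Let $R(n,m,p)$ be the minimax value of $\E D(C,\Sigma)$, the supremum being over $\mu$, $\Sigma$, $G$ and the outliers. Let $R_e(n,m,p)$ be the same quantity for affine equivariant estimators. Recall $f$ from (\ref{eq:head}), and put
\[
f_e(x)=1+\frac{1-x}{x}\log(1-x).
\]

\begin{theorem}\label{thm:minimax}
Fix $\alpha$ and let $p^2/n\to\infty$. Uniformly over all $m$ satisfying (\ref{eq:m}),
\[
R(n,m,p)=(1+o(1))\,p\,f(p/m),\qquad R_e(n,m,p)=(1+o(1))\,p\,f_e(p/m).
\]
In each case, one estimator that does not depend on $m$ attains the stated risk for all these $m$.
\end{theorem}

The risk of the sample covariance matrix of $m$ clean cases is $pf_e(p/m)+O(1)$. Taking $m=n$, we see that the equivariant minimax estimator has Gaussian efficiency tending to one. By Theorem \ref{thm:oracle}, the formulas are unchanged if the Mahalanobis loss for location is added.

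\begin{proposition}\label{prop:sharp}
(a) If $m\le n/2$ or $m<p$, then $R(n,m,p)=\infty$.

(b) If $n-m\ge\delta n$ with $\delta>0$, then $R(n,m,p)\ge c(\delta)>0$.
\end{proposition}

Part (a) completes (\ref{eq:head}). Part (b) shows that an additive constant is needed in Theorem \ref{thm:oracle}, and that the conclusion of Theorem \ref{thm:minimax} fails when $p^2/n\to0$.

For a sense of scale, take $p=50$, $n=500$ and 20\% of outliers. With random correlations, \citet{lyz} report maximum average LRT distances of $10.0$ for the Rocke estimator and $23.0$ for their two-step procedure. Both have efficiency near $0.6$. The leading terms in Theorem \ref{thm:minimax} are $3.1$ and $3.3$. These are asymptotic benchmarks, and we do not claim that they are attainable at $p=50$.

\section{Cellwise and Casewise Contamination}\label{sec:cell}

We now let the cases in $G$ suffer cellwise contamination at a fixed level. We still call them clean, meaning free of casewise contamination. For $i\in G$, draw $Y_i\sim N_p(\mu,\Sigma)$. Then replace each $Y_{ij}$, with probability $\varepsilon_j$, by a draw from a distribution $Q_j$. All these draws are independent. We allow $Q_j$ to live on $[-\infty,\infty]$, so that an infinite value can represent a missing cell. The cases outside $G$ are arbitrary fixed points, as before.

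Assume that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a known $\kappa$. Assume also that the unknown column parameters $\theta_j=(\mu_j,\Sigma_{jj},\varepsilon_j,Q_j)$ lie in a known compact set $\Theta$, with the weak topology on the last component. On $\Theta$ the variances lie in $[1/\kappa,\kappa]$ and the rates are at most $\bar\varepsilon<1$. The law of a column is
\[
P_\theta=(1-\varepsilon)N(\mu,\sigma^2)+\varepsilon Q,\qquad \theta=(\mu,\sigma^2,\varepsilon,Q).
\]
The ambiguity left by this law is
\[
\Delta=\max\{|\sigma^2-\sigma'^2|+|\varepsilon-\varepsilon'|:\ \theta,\theta'\in\Theta,\ P_\theta=P_{\theta'}\}.
\]
We say that $\Theta$ is \emph{marginally identifiable} if $\Delta=0$.

\begin{remark}
Let $Q=N(k,\tau^2)$ with $k\in[-\infty,\infty]$ and $0\le\tau\le\sigma/2$. Then $\Delta=0$, because finite normal mixtures are identifiable and the uncontaminated component has the larger variance. This family contains the cellwise outliers simulated by \citet{lyz}, including the moderate ones, as well as point masses and cells missing completely at random. If $Q$ is unrestricted, then $\Delta\le K(\kappa)\bar\varepsilon$, since the two normal laws in the definition are within $2\bar\varepsilon$ in total variation.
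\end{remark}

We use the procedure of Section \ref{sec:val} with $C_0=I$, $K_0=\kappa$ and a modified statistic $L$. Let $\psi$ truncate each cell to $[-t,t]$. Let $\hat\Gamma_l$ be the pair-difference covariance of block $l$, computed from the truncated cells. For $\vartheta=(s_j,e_j)_{j\le p}$, define the matrix $\Psi_\vartheta(\Gamma)$ by
\[
\Psi_\vartheta(\Gamma)_{jj}=s_j,\qquad
\Psi_\vartheta(\Gamma)_{jk}=\frac{\Gamma_{jk}}{(1-e_j)(1-e_k)}\quad(j\ne k).
\]
In (\ref{eq:L}) we now take $\hat\Sigma_l=\Psi_{\hat\vartheta}(\hat\Gamma_l)$. Here $\hat\vartheta$ collects minimum distance estimates of $(\Sigma_{jj},\varepsilon_j)$, computed column by column from the test set. These estimates, the level $t$ and the polynomial $q$ are specified in Appendix \ref{app:cell}.

In this section, $r_F(k)$ is the risk of $F$ on $k$ cases with cellwise contamination only.

\begin{theorem}\label{thm:cell}
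Suppose that $m\ge(1/2+\alpha)n$ and $p_0\le p\le\kappa n$, where $p_0$ depends only on $\kappa,\Theta,\alpha,\eta$. For every estimator $F$, all parameter values and every configuration of casewise outliers,
\[
\E D(\hat C_F,\Sigma)\ \le\ \min_{k\le(1-\eta)m}r_F(k)+(\eta+K_1\Delta)\,p ,
\]
where $K_1$ depends only on $\kappa$ and $\bar\varepsilon$.
\end{theorem}

Let $R_\Theta(n,m,p)$ be the minimax risk in this model. Then $R_\Theta(m,m,p)$ is the minimax risk under cellwise contamination alone.

\begin{corollary}\label{cor:cell}
Let $\Theta$ be marginally identifiable. Take $n=\lfloor cp\rfloor$ and $m=\lfloor c'p\rfloor$ with $c/2<c'\le c$. As $p\to\infty$, the sequences $R_\Theta(n,m,p)/p$ and $R_\Theta(m,m,p)/p$ have the same upper limit and the same lower limit.
\end{corollary}

Thus the joint problem reduces, with its exact constant, to the cellwise problem. This holds at any fixed cellwise level, although nearly every row then contains outlying cells.

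\section{Conclusions}\label{sec:concl}

When $n$ is small compared with $p^2$, independent casewise outliers are asymptotically no worse than deleted rows. Informally, identifying the clean cases takes at most $n$ bits, which is little beside the roughly $p^2/2$ parameters being estimated. The loss of efficiency seen in high-dimensional robust estimators is therefore not a statistical necessity.

The results have limitations. The estimators examine exponentially many subsets and our constants are large, so they are benchmarks rather than practical procedures. We do not know how closely they can be approached in polynomial time. The independence of the outliers from the clean cases is used in both steps. In Section \ref{sec:cell} we do not evaluate the cellwise minimax risk itself, and we do not know whether the term $K_1\Delta$ is necessary. The exact risk when $n$ is proportional to $p^2$ also remains open.

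\appendix
\section{Proofs}

In Appendices \ref{app:init} and \ref{app:oracle}, $K$ and $c$ are positive constants that depend only on $\alpha$ and, where it appears, $\eta$. They may change from line to line, and $n$ is taken large enough.

We use four standard bounds. Let $Z$ be an $N\times p$ standard normal matrix, let $M$ be a fixed matrix, and let $x>0$. Then
\begin{align}
P(\chi^2_N\le x)&\le(ex/N)^{N/2},\label{eq:chi}\\
P(\|Z\|>\sqrt N+\sqrt p+x)&\le e^{-x^2/2},\label{eq:top}\\
P(\lambda_{\min}(Z^tZ)\le x)&\le\Big(\frac{e\sqrt{Nx}}{N-p+1}\Big)^{N-p+1}\quad(N\ge p\ge2),\label{eq:bottom}
\end{align}
and
\begin{equation}\label{eq:bern}
P\Big(|\tr M(Z^tZ/N-I)|>2\|M\|_F\big(\sqrt{x/N}+x/N\big)\Big)\le2e^{-x}.
\end{equation}
Bound (\ref{eq:bottom}) is due to Chen and Dongarra; see \citet[Proposition A.3]{hmt}. The others are the Chernoff bound, Gaussian concentration and the Bernstein bound for Gaussian quadratic forms. For these, and for the Hoeffding, Efron--Stein and Gaussian Poincar\'e inequalities, see \citet{blm}.

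\subsection{Proof of Proposition \ref{prop:init}}\label{app:init}

By equivariance, take $\mu=0$ and $\Sigma=I$. Note that $S_H\preceq S_A$ whenever $H\subset A$.

\emph{Lower bound for all subsets.} Every set $A$ of size $a$ contains at least $a+m-n\ge2\alpha n$ clean cases. Fix a nonrandom $H_A\subset A\cap G$ of size $h$. Let $u_A$ be a unit eigenvector for the smallest eigenvalue of $S_{A\setminus H_A}$. It is independent of the cases in $H_A$, so $u_A^tS_{H_A}u_A\sim\chi^2_{h-1}$. Put
\[
\xi=\min_A u_A^tS_{H_A}u_A/n .
\]
For regular $A$ we have $S_{H_A}\preceq S_A\preceq s(A)S_{A\setminus H_A}$. Hence
\[
n\xi\le s(A)\lambda_{\min}(S_{A\setminus H_A})\le s(A)\lambda_{\min}(S_A),
\]
that is, $C_A\succeq\xi I$.

\emph{Upper bound for the chosen subset.} Fix $A_*\subset G$ of size $a$. It is regular almost surely, since $a-h-p\ge\alpha n/2$. Put
\[
\beta=\|S_{A_*}\|/n,\qquad \omega=\min_{H\subset A_*,\,|H|=h}\lambda_{\min}(S_{A_*\setminus H})/n .
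\]
Then $s(A_*)\le\beta/\omega$ and $C_{A_*}\preceq(\beta^2/\omega)I$. So $\lambda(C_{A_*},C_{A'})\le\beta^2/(\omega\xi)$ for every regular $A'$. By the definition of $\hat A$, the same bound holds for $\lambda(C_0,C_{A_*})$. Therefore
\begin{equation}\label{eq:sandwich}
\xi I\preceq C_0\preceq\frac{\beta^4}{\omega^2\xi}\,I .
\end{equation}

\emph{Tails.} Apply (\ref{eq:chi}) with $N=h-1\ge\alpha n/4$, and (\ref{eq:bottom}) with $N=a-h-1$. A union bound over at most $2^n$ sets gives, for $x\ge K$,
\[
P(1/\xi>x)\le2^n\Big(\frac{4e}{\alpha x}\Big)^{\alpha n/8},\qquad
P(1/\omega>x)\le2^n\Big(\frac{2e}{\alpha\sqrt x}\Big)^{\alpha n/2}.
\]
By (\ref{eq:top}), $P(\beta>x)\le e^{-nx/8}$ for $x\ge16$. Together with (\ref{eq:sandwich}), these bounds give $P(\Lambda>x^7)\le3(K/x)^{cn}$ for all $x\ge K$. Both claims about $\Lambda$ follow.

\emph{Location.} Let $H=H_{\hat A}$. Then
\[
h(\bar X_H-T_0)(\bar X_H-T_0)^t\preceq S_{\hat A}\preceq nC_0,
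\]
so $\|\bar X_H-T_0\|^2\le n\Lambda/h$. If $Z$ is the matrix of all clean cases, then $\|\bar X_H\|^2\le\|Z\|^2/h$. The last quantity has expectation at most $K$ by (\ref{eq:top}). Thus $\E\|T_0\|^2\le K$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

The proof uses three lemmas.

\begin{lemma}\label{lem:clip}
Every candidate has LRT distance at most $2pK_0\Lambda$. If $\Lambda\le K_0$, then $D([C],\Sigma)\le D(C,\Sigma)$, and the eigenvalues of $[C]^{-1}\Sigma$ lie in $[K_0^{-2},K_0^2]$.
\end{lemma}

\begin{proof}
The eigenvalues of $[C]\Sigma^{-1}$ lie between $1/(K_0\Lambda)$ and $K_0\Lambda$. This gives the first and last claims. For the second, let $\Omega=B^t\Sigma^{-1}B$. Then
\[
D(C,\Sigma)=\sum_j(c_j\Omega_{jj}-\log c_j)-\log|\Omega|-p .
\]
The $j$th summand is convex in $c_j$ and is smallest at $1/\Omega_{jj}\in[1/K_0,K_0]$. Moving $c_j$ to this interval cannot increase it.
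\end{proof}

The next lemma is the reason why the additive term is dimension-free. The sampling error of $L(C;H)$ can be large, but its large part does not depend on $C$.

\begin{lemma}\label{lem:val}
Let $H$ be a clean test set. Let $C$ be fixed, with the eigenvalues of $C^{-1}\Sigma$ in $[K_0^{-2},K_0^2]$. With probability at least $1-e^{-3n}$,
\[
|L(C;H)-L(\Sigma;H)-D(C,\Sigma)|\le\frac\eta5\,D(C,\Sigma)+K .
\]
\end{lemma}

\begin{proof}
By invariance, take $\Sigma=I$. Write $E=C^{-1}-I$, $N_l=\hat\Sigma_l-I$ and $D=D(C,I)$. Then $\|E\|\le K$. Also $\|E\|_F^2\le KD$, because $\ell(x)\ge c(x-1)^2$ on $[K_0^{-2},K_0^2]$.

The $N_l$ are independent, and each is distributed as $Z^tZ/b-I$ with $b\ge cn$ and $p\le n$. By (\ref{eq:top}), $\max_l\|N_l\|\le K$ with probability at least $1-de^{-4n}$.

Each factor in (\ref{eq:L}) equals $E+N_l+EN_l$. Expand a product of $k\ge2$ factors into $3^k$ monomials. The monomials $E^k$ together contribute $\tr q(C^{-1})$. The monomials $N_1\cdots N_k$ together contribute $L(I;H)$.

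Every other monomial contains at least one $E$ and at least one $N_l$, and no $N_l$ appears twice. By cyclicity its trace is $\tr MN_l$ for some $l$, where $M$ is independent of $N_l$ and has $E$ as a factor. Conditionally on $M$, (\ref{eq:bern}) with $x=4n$ gives $|\tr MN_l|\le K\|M\|_F$ with probability at least $1-2e^{-4n}$. When $\max_l\|N_l\|\le K$, we also have $\|M\|_F\le K\|E\|_F$.

There are at most $d3^d$ monomials. So with probability at least $1-e^{-3n}$,
\[
|L(C;H)-L(I;H)-\tr q(C^{-1})|\le K\sqrt D\le\frac{\eta}{10}D+K .
\]
Finally, $|\tr q(C^{-1})-D|\le\eta D/10$ by (\ref{eq:poly}).
\end{proof}

\begin{lemma}\label{lem:select}
Suppose that $|G\cap V|\ge w$. Suppose also that there are numbers $z(H)$, $0\le\tau<1$ and $y\ge0$ such that
\[
|L(C;H)-z(H)-D(C,\Sigma)|\le\tau D(C,\Sigma)+y
\]
for every candidate $C$ and every clean test set $H$. Then
\[
(1-\tau)D(\hat C_F,\Sigma)\le(1+3\tau)\min_{C\in\mathcal C}D(C,\Sigma)+4y .
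\]
\end{lemma}

\begin{proof}
Some set $J\subset V$ of size $w$ is entirely clean. Every set of that size contains at least $2w-v\ge\alpha v$ clean cases, and hence a clean test set. Thus $L^*(C,C')$ lies between the smallest and largest values of $L(C;H)-L(C';H)$ over clean $H$. Writing $D(C)$ for $D(C,\Sigma)$, we get
\[
|L^*(C,C')-D(C)+D(C')|\le\tau\{D(C)+D(C')\}+2y .
\]
Let $C_*$ be a candidate of least loss. Then $L^*(C_*,C')\le2\tau D(C_*)+2y$ for all $C'$. By (\ref{eq:final}),
\[
(1-\tau)D(\hat C_F)-(1+\tau)D(C_*)-2y\le L^*(\hat C_F,C_*)\le2\tau D(C_*)+2y .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Hoeffding's inequality for sampling without replacement gives
\begin{equation}\label{eq:hoeff}
P(|G\cap V|<w)\le e^{-\alpha^2v/2}.
\end{equation}
By Proposition \ref{prop:init}, $\Lambda\le K_0$ except with probability $e^{-n/2}$.

Condition on $V$ and on the cases in $U$, and suppose that $\Lambda\le K_0$. The candidates are now fixed, while the clean cases in $V$ remain independent normal vectors. There are at most $2^{|U|}2^{|V|}=2^n$ pairs of a candidate and a test set. So the bound of Lemma \ref{lem:val} holds for all candidates and all clean test sets, except with probability $e^{-2n}$.

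Let $k\le(1-\eta)m$. Since $v\le\eta m$, the set $U$ contains at least $k$ clean cases. Let $A$ be the first $k$ of them. Apply Lemma \ref{lem:select} with $z(H)=L(\Sigma;H)$ and $\tau=\eta/5$, and then Lemma \ref{lem:clip}. As $(1+3\tau)/(1-\tau)\le1+\eta$, we obtain
\[
D(\hat C_F,\Sigma)\le(1+\eta)\,D\big(F((X_i)_{i\in A}),\Sigma\big)+K
\]
outside an event of probability $e^{-cn}$. The right side has expectation $(1+\eta)r_F(k)+K$.

By Lemma \ref{lem:clip} and the Cauchy--Schwarz inequality, the exceptional event contributes at most $2pK_0(\E\Lambda^2)^{1/2}e^{-cn/2}\le K$. The location term is bounded by Proposition \ref{prop:init}. Equivariance holds because $C_0$ and the map $C\mapsto[C]$ are equivariant and $L$ is invariant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

We use the following results of \citet{js}. Let $W$ be Wishart with $\nu\ge p$ degrees of freedom and scale $\Sigma$. Write $W=TT^t$ with $T$ lower triangular. The estimator $T\diag\{(\nu+p+1-2j)^{-1}\}T^t$ is minimax for $D$, with constant risk
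\[
\rho(\nu)=\sum_{j=1}^p\{\log(\nu+p+1-2j)-\E\log\chi^2_{\nu+1-j}\}.
\]
The best multiple of $W$ is $W/\nu$, with constant risk
\[
\rho_e(\nu)=\sum_{j=1}^p\{\log\nu-\E\log\chi^2_{\nu+1-j}\}.
\]

Let $x=p/\nu\le1-\alpha/2$. We have $\E\log\chi^2_k=\log k+O(1/k)$. Comparing the sums with integrals gives
\begin{align*}
\rho(\nu)&=p\int_0^1\log\frac{1+x-2xs}{1-xs}\,ds+O(1)=pf(x)+O(1),\\
\rho_e(\nu)&=-p\int_0^1\log(1-xs)\,ds+O(1)=pf_e(x)+O(1),
\end{align*}
with constants depending only on $\alpha$. The functions $f(x)/x$ and $f_e(x)/x$ are smooth and at least $1/2$ on $[0,1)$. In particular, $pf(p/m)$ and $pf_e(p/m)$ are at least $p^2/(2n)$, which tends to infinity.

\emph{Upper bounds.} Apply Theorem \ref{thm:oracle} to the two estimators above, computed from $S_A$ with $\nu=|A|-1$. Take $\eta\le\alpha/4$ and $k=\lfloor(1-\eta)m\rfloor$. For large $n$ we have $p/(k-1)\le1-\alpha/2$. The maximum risk divided by $pf(p/m)$, or by $pf_e(p/m)$, is then at most
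\[
1+K(\alpha)(\eta+1/n)+K(\alpha,\eta)\,n/p^2 .
\]
Since $n\ge p^2/n\to\infty$, we may let $\eta\to0$ slowly enough, as a function of $p^2/n$, for this to tend to one. The resulting estimators do not use $m$.

\emph{Lower bounds.} Take $\mu=0$ and $G=\{1,\dots,m\}$, and put all outliers at $0$. Any estimator is then a function $C(Y)$ of the $m\times p$ clean table $Y$. The matrix $W=Y^tY$ is sufficient, so $R\ge\rho(m)$.

Suppose now that $C$ is equivariant with finite risk, and take $\Sigma=I$. Write $Y=OW^{1/2}$, where $O$ is a uniformly distributed orthonormal frame independent of $W$. Then $C(Y)=W^{1/2}C(O)W^{1/2}$. By rotation invariance, $\E C(O)$ is a multiple of $I$. So $\E\{C(Y)\mid W\}$ is a fixed multiple of $W$, and Jensen's inequality gives $R_e\ge\rho_e(m)$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $\phi(x)=x-\log x-1$. For all $x,t>0$,
\begin{equation}\label{eq:two}
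\phi(x)+\phi(x/t)\ge\log\frac{(1+t)^2}{4t}.
\end{equation}
The right side is positive for $t\neq1$ and is unbounded as $t\to\infty$. Let $\sigma^2$ and $\hat\sigma^2$ be the conditional variances of the last variable given the others, under $\Sigma$ and under $C$. The chain rule for Kullback--Leibler divergence gives $D(C,\Sigma)\ge\phi(\hat\sigma^2/\sigma^2)$.

(a) Let $m\le n/2$. Draw $m$ cases from $N_p(0,I)$ and $m$ from $N_p(0,tI)$, and set the rest to zero. The table follows the model for both scatter matrices. Apply (\ref{eq:two}) and let $t\to\infty$.

Now let $m<p$, and set the outliers to zero. Let the first $p-1$ clean columns form a standard normal matrix $Z$. Let the last be $Z\beta+\sigma e$, with $e$ standard normal, and give $\beta$ the prior $N(0,\tau^2I)$. Given $Z$, the last column has law $N_m(0,\tau^2ZZ^t+\sigma^2I)$, and $ZZ^t$ is nonsingular almost surely. As $\tau\to\infty$, the total variation distance between the data laws for $\sigma^2=1$ and $\sigma^2=t$ therefore tends to zero. So $2R$ is at least the right side of (\ref{eq:two}) for every $t$.

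(b) We use the two-point argument of \citet{cgr}. Let $P=N_p(0,I)$ and $P'=N_p(0,\diag(1,\dots,1,t))$. Choose $t=t(\delta)>1$ so that their total variation distance is at most $\delta/4$. There are then $Q$ and $Q'$ with
\[
(1-\delta/4)P+(\delta/4)Q=(1-\delta/4)P'+(\delta/4)Q' .
\]
Sample from this mixture. By (\ref{eq:two}), for one of the two scatter matrices the loss is at least $c(\delta)>0$ with probability at least $1/2$. In the corresponding representation, more than $\delta n$ outliers occur with probability at most $1/4$. Given any other value of the labels, the table follows our model, with surplus clean cases counted as outliers. Hence $R\ge c(\delta)/4$. \qed

\subsection{Proof of Theorem \ref{thm:cell}}\label{app:cell}

Fix $\xi\in(0,1)$, to be chosen at the end. Here $K_1$ denotes constants that depend only on $\kappa$ and $\bar\varepsilon$. The constants $K$ and $c$ may depend on $\kappa,\Theta,\alpha,\eta,\xi$.

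\emph{Step 1: the level $t$ and the polynomial.} Let $X$ be a clean case, generated from $Y$. Put $\Sigma_t=\Cov\psi(Y)$ and $\Gamma=\Cov\psi(X)$. The Poincar\'e inequality gives $\|\Sigma_t\|\le\kappa$. We have
\[
\Sigma-\Sigma_t=\Cov(Y-\psi(Y),Y)+\Cov(\psi(Y),Y-\psi(Y)).
\]
For any random vectors, $\|\Cov(Z,Z')\|_F^2\le\|\Cov Z'\|\,\E\|Z\|^2$. Since the means and variances are bounded, we can thus choose $t$, independent of $p$, such that $\|\Sigma-\Sigma_t\|_F\le\xi\sqrt p$.

The cells of $X$ are independent given $Y$. Hence $\Gamma_{jk}=(1-\varepsilon_j)(1-\varepsilon_k)(\Sigma_t)_{jk}$ for $j\ne k$, and
\[
\Psi_\vartheta(\Gamma)=\diag(s_j)+E\{\Sigma_t-\diag(\Sigma_t)\}E,
\qquad E=\diag\Big(\frac{1-\varepsilon_j}{1-e_j}\Big).
\]
For $s_j\in[1/\kappa,\kappa]$ and $e_j\in[0,\bar\varepsilon]$, it follows that $\|\Psi_\vartheta(\Gamma)\|\le K_1$ and
\begin{equation}\label{eq:bias}
\|\Psi_\vartheta(\Gamma)-\Sigma\|_F\le\xi\sqrt p+K_1\Big\{\sum_j\big(|s_j-\Sigma_{jj}|+|e_j-\varepsilon_j|\big)^2\Big\}^{1/2}.
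\end{equation}
For every candidate $C$, the eigenvalues of $C^{-1}\Psi_\vartheta(\Gamma)$ are real and lie in a fixed interval $[-K_1,K_1]$. Let $\tilde\ell$ equal $\ell$ on $[\kappa^{-2},\kappa^2]$, extended continuously by constants. Choose $q$, of degree $d\ge1$, with $|q-\tilde\ell|\le\xi$ on $[-K_1,K_1]$. We no longer require $q_0=q_1=0$. Since $\tilde\ell$ is Lipschitz, the Hoffman--Wielandt inequality gives
\begin{equation}\label{eq:HW}
|\tr q(C^{-1}\Psi_\vartheta(\Gamma))-D(C,\Sigma)|\le\xi p+K_1\sqrt p\,\|\Psi_\vartheta(\Gamma)-\Sigma\|_F .
\end{equation}

\emph{Step 2: concentration.} Call a family of events \emph{negligible} if, for every fixed $x$, each has probability at most $e^{-xn}$ once $p$ is large enough, uniformly over the model. Since $p\le\kappa n$, a union of $K^{n+p}$ events from such a family is again negligible.

Let $\zeta_1,\dots,\zeta_r$ be independent and centered, with $r\ge cn$, $|\zeta_i|\le K$ and $\Var\zeta_i\le K/p$. Then
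\begin{equation}\label{eq:neg}
\{|\bar\zeta|>\xi'\}\ \text{ is negligible for each fixed }\xi'>0 .
\end{equation}
Indeed, for any fixed $\lambda>0$ and large $p$, we have $\E e^{\pm\lambda\zeta_i}\le1+\lambda^2e^{\lambda K}K/p\le2$. The probability is therefore at most $2(2e^{-\lambda\xi'})^r$, and $\lambda$ is arbitrary.

Let $g$ be a fixed Lipschitz function that is constant near each of $\pm\infty$, and let $u$ be a unit vector. Then $\sum_ju_j\{g(X_j)-\E g(X_j)\}$ is sub-Gaussian with a constant free of $p$. To see this, split it as
\[
\sum_ju_j\{g(X_j)-\E(g(X_j)\mid Y)\}+\sum_ju_j(1-\varepsilon_j)\{g(Y_j)-\E g(Y_j)\}.
\]
Hoeffding's lemma applies to the first sum given $Y$, and Gaussian concentration applies to the second.

Let $W=\{\psi(X)-\psi(X')\}/\sqrt2$ for two independent clean cases. For a clean test set, $\hat\Gamma_l$ is an average of $b\ge cn$ independent copies of $WW^t$. By the preceding paragraph, $\E\exp\{c(u^tW)^2\}\le2$, so $P(u^t\hat\Gamma_lu>y)\le(2e^{-cy})^b$. Take a union bound over a $1/4$-net of $9^p$ unit vectors and over all clean test sets. With probability at least $1-e^{-n}$,
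\begin{equation}\label{eq:op}
\|\hat\Gamma_l\|\le K\quad\text{for all blocks of all clean test sets.}
\end{equation}

Next, let $M$ be symmetric with $\|M\|\le1$. Then $|W^tMW|\le\|W\|^2\le2t^2p$. We claim that $\Var(W^tMW)\le Kp$. Apply the Efron--Stein inequality, with $(Y,Y')$ as one coordinate and the replacement indicator and value of each cell as $2p$ further coordinates. By the Poincar\'e inequality, the first coordinate contributes at most $4\kappa\E\|MW\|^2\le Kp$. Redrawing a cell in column $j$ changes $W^tMW$ by at most $2\sqrt2\,t|(MW)_j|+2t^2$. The squares of these changes sum to at most $Kp$, which proves the claim.

Apply (\ref{eq:neg}) to $(W^tMW-\tr M\Gamma)/p$. After symmetrizing and scaling, we find that for fixed $\xi'>0$ and nonrandom matrices $M$,
\begin{equation}\label{eq:quad}
\{|\tr M(\hat\Gamma_l-\Gamma)|>\xi'p\|M\|\}\ \text{ is negligible.}
\end{equation}

\emph{Step 3: the column estimates.} The pairs $(\theta,\theta')$ with $|\sigma^2-\sigma'^2|+|\varepsilon-\varepsilon'|\ge\Delta+\xi$ form a compact set, on which $P_\theta\ne P_{\theta'}$. Each such pair is separated by a function $g$ of the kind used in Step 2. By compactness, there are finitely many functions $g_1,\dots,g_N$ and a number $\varrho>0$ such that the pseudometric $\pi(P,P')=\max_r|\int g_r\,d(P-P')|$ satisfies
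\[
\pi(P_\theta,P_{\theta'})\le3\varrho\ \Longrightarrow\ |\sigma^2-\sigma'^2|+|\varepsilon-\varepsilon'|\le\Delta+\xi .
\]
Let $\Theta'\subset\Theta$ be a finite $\varrho$-net for this pseudometric. For a test set $H$, let $\hat P_j$ be the empirical law of column $j$. Choose $\theta\in\Theta'$ to minimize $\pi(\hat P_j,P_\theta)$, and let $(\hat s_j,\hat e_j)$ be its variance and rate. This defines $\hat\vartheta$.

If $\pi(\hat P_j,P_{\theta_j})\le\varrho$, the chosen law is within $3\varrho$ of $P_{\theta_j}$. The error in column $j$ is then at most $\Delta+\xi$. The number of other columns is at most
\[
\frac1\varrho\sum_{r=1}^N\ \max_{u\in\{-1,1\}^p}\ \frac1{|H|}\sum_{i\in H}\sum_{j=1}^pu_j\Big\{g_r(X_{ij})-\int g_r\,dP_{\theta_j}\Big\}.
\]
For clean $H$, the innermost sum divided by $p$ is centered and bounded, with variance at most $K/p$. Apply (\ref{eq:neg}) and a union bound over $r$, $u$ and $H$. Outside a negligible event, every clean test set has at most $\xi^2p$ such columns. The error in any column is at most $\kappa+1$, so (\ref{eq:bias}) gives
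\begin{equation}\label{eq:plug}
\|\Psi_{\hat\vartheta}(\Gamma)-\Sigma\|_F\le K_1(\Delta+\xi)\sqrt p .
\end{equation}

\emph{Step 4: validation.} Condition on $V$ and on the cases in $U$. Fix a candidate $C$, a clean test set, and one of the at most $|\Theta'|^p$ possible values $\vartheta$ of $\hat\vartheta$. Replacing one factor at a time gives
\[
\tr\prod_{l=1}^k\{C^{-1}\Psi_\vartheta(\hat\Gamma_l)-I\}-\tr\{C^{-1}\Psi_\vartheta(\Gamma)-I\}^k
=\sum_{l=1}^k\tr M_{kl}(\hat\Gamma_l-\Gamma),
\]
because $\Psi_\vartheta$ is affine. The matrix $M_{kl}$ depends on the validation data only through the blocks before $l$. It satisfies $\|M_{kl}\|\le K$ on the event (\ref{eq:op}).

Apply (\ref{eq:quad}) conditionally on those blocks, with $\xi'$ small enough. Then take a union bound over $C$, the test set, $\vartheta$, $k$ and $l$. As the bound holds for every $\vartheta$, it holds for the data-dependent value $\hat\vartheta$. So, on (\ref{eq:op}) and outside a negligible event,
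\[
|L(C;H)-\tr q(C^{-1}\Psi_{\hat\vartheta}(\Gamma))|\le\xi p
\]
for all candidates and all clean test sets. With (\ref{eq:HW}) and (\ref{eq:plug}), this gives
\[
|L(C;H)-D(C,\Sigma)|\le K_1(\Delta+\xi)p .
\]

\emph{Step 5: conclusion.} Let $A$ be the first $k\le(1-\eta)m$ clean cases in $U$. Use (\ref{eq:hoeff}), Lemma \ref{lem:select} with $z=0$ and $\tau=0$, and Lemma \ref{lem:clip}. Outside an event of probability $e^{-cn}$,
\[
D(\hat C_F,\Sigma)\le D\big(F((X_i)_{i\in A}),\Sigma\big)+4K_1(\Delta+\xi)p .
\]
On the exceptional event the loss is at most $2\kappa^2p$. Choose $\xi$ so that $4K_1\xi\le\eta/2$, then take $p_0$ large, and take expectations. \qed

\subsection{Proof of Corollary \ref{cor:cell}}

Setting the outliers to zero shows that $R_\Theta(n,m,p)\ge R_\Theta(m,m,p)$.

For the converse, fix a small $\eta$ and put $p'=\lfloor(1-2\eta)p\rfloor$ and $m'=\lfloor c'p'\rfloor$. For large $p$ we have $m'\le(1-\eta)m$. Let $C_1$ be an estimator for $m'$ cases and $p'$ variables with maximum risk at most $R_\Theta(m',m',p')+1$. By Lemma \ref{lem:clip} we may take its eigenvalues in $[1/\kappa,\kappa]$. Apply it to the first $p'$ columns, and set $F=\diag(C_1,I)$.

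The matrix $(\Sigma^{-1})_{11}-\Sigma_{11}^{-1}$ is positive semidefinite, with rank at most $p-p'$ and norm at most $\kappa$. Also $|\Sigma|\le|\Sigma_{11}|\kappa^{p-p'}$. Therefore
\[
D(F,\Sigma)\le D(C_1,\Sigma_{11})+(p-p')(\kappa^2+\kappa+\log\kappa).
\]
Apply Theorem \ref{thm:cell} with $\Delta=0$, using a larger constant than $\kappa$ if this is needed for $p\le\kappa n$. For large $p$,
\[
\frac{R_\Theta(n,m,p)}{p}\le\frac{R_\Theta(m',m',p')}{p'}+K(\kappa)\,\eta .
\]
As $p$ runs through the integers, $p'$ takes every large integer value. Take upper limits, or lower limits, and let $\eta\to0$. \qed

\end{document}
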